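\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\DeclareMathOperator{\LTD}{LTD}
\DeclareMathOperator{\hgt}{ht}
\DeclareMathOperator{\len}{len}

\title{A Half-Integer Gap in the Sauer--Shelah Lemma for Leveled Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The leveled shatter function of a leaf set in the binary tree of height $n$ records how many of its leaves can branch on only $k$ levels. For all fixed $k\ge d\ge 1$, we show that a bound on this number forces the set to have $O(n^d)$ leaves exactly when the bound is less than $2^d(k-d+1)$. At this threshold we construct sets with more than $n^{d+1/2}$ leaves, and the optimal exponent never lies in $(d,d+\frac12]$. No larger constant independent of $k$ can replace $\frac12$. We also locate the threshold for each exponent $d+1-\frac1{2j}$, up to an additive constant depending on the positive integers $d$ and $j$.
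\end{abstract}

\maketitle

\section{The Leveled Shatter Function}

We use the notation of Walker \cite{walker}. Nodes are finite binary sequences, $a\wedge b$ is the longest common initial segment of $a$ and $b$, and the \emph{level} of $a$ is its length $|a|$. We say $b$ is \emph{above} $a$ if $a$ is an initial segment of $b$, possibly equal to $b$. For a set of leaves $B\subseteq 2^n$, we write $\check B$ for the set of initial segments of members of $B$.

\begin{definition}
A \emph{fork} of $B$ is a node $a$ with $a^\frown 0,\,a^\frown 1\in\check B$. Let $F(B)$ be the set of forks of $B$, and let $\Lambda(B)$ be the set of their levels. The \emph{leveled shatter function} of $B$ is
\[
\pi_B(k)=\max\{|A| : A\subseteq B,\ |\Lambda(A)|\le k\}.
\]
\end{definition}

\begin{definition}
For integers $n,k\ge0$ and real $m\ge 0$, let
\[
f(n,k,m)=\max\{|B| : B\subseteq 2^n,\ \pi_B(k)\le m\}.
\]
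The \emph{threshold} $\tau_\alpha(k)$ is the least integer $m$ for which $f(n,k,m)$ is not $O(n^\alpha)$.
\end{definition}

Unless stated otherwise, asymptotic notation refers to $n\to\infty$ with the other parameters fixed. Notice that $|F(B)|=|B|-1$ when $B$ is nonempty. Appending zeros to the leaves shows that $f$ is nondecreasing in $n$.

We have $\pi_B(k)=2^k$ exactly when the leveled tree dimension $\LTD(B)$ of \cite{walker} is at least $k$. Thus \cite[Theorem 1.3]{walker}, together with its sharpness, says that\footnote{Closely related counting results appear in work on order shattering \cite{ars} and on replicas of trees \cite[Lemma 3]{pst}.}
\[
f(n,k,2^k-1)=\binom n0+\dots+\binom n{k-1}.
\]
We ask how far this bound improves when $2^k-1$ is replaced by a smaller number. The usual induction gives a first answer. It is the leveled form of an argument of Cheong, Goaoc and Nicaud \cite{cgn} for set systems.

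\begin{lemma}\label{lem:induction}
For $k\ge1$, we have
\begin{equation}\label{eq:step}
f(n,k,m)\le 1+\sum_{i<n}f(i,k-1,m/2).
\end{equation}
Consequently, if $k\ge d\ge0$ and $m<2^d(k-d+1)$, then
\begin{equation}\label{eq:easy}
f(n,k,m)\le \sum_{i<d}\binom ni+(k-d)\binom nd .
\end{equation}
\end{lemma}

\begin{proof}
Let $B_i\subseteq 2^i$ be the set of forks of $B$ on level $i$, so that $|B|\le 1+\sum_{i<n}|B_i|$. Given $A\subseteq B_i$, choose a leaf of $B$ above each of the two successors of each member of $A$. The forks of these $2|A|$ leaves lie on the levels $\Lambda(A)\cup\{i\}$. Hence $\pi_B(k)\ge 2\pi_{B_i}(k-1)$, which gives (\ref{eq:step}).

Any $k+1$ leaves have only $k$ forks, so (\ref{eq:easy}) holds for $d=0$. The general case follows by induction from (\ref{eq:step}) and the identity $\sum_{i<n}\binom ij=\binom n{j+1}$.
\end{proof}

Our main result is that the range of $m$ in Lemma~\ref{lem:induction} cannot be extended, and that the first value outside it raises the exponent by more than one half.

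\begin{theorem}\label{thm:main}
Let $k\ge d\ge 1$ be integers, and let $m_0=2^d(k-d+1)$.
\begin{enumerate}
\item If $m<m_0$, then $f(n,k,m)=O(n^d)$.
\item If $m\ge m_0$, then $f(n,k,m)\ge n^{d+\frac12+\frac1{m_0+1}-o(1)}$.
\item If $L$ is a positive integer and $k\ge d+24L+6$, then $f(n,k,m_0)=O\big(n^{d+\frac12+\frac1L}\big)$.
\end{enumerate}
In particular, $\tau_\alpha(k)=2^d(k-d+1)$ for every $\alpha\in[d,d+\frac12]$.
\end{theorem}

For fixed $d$ and large $k$, the exponent at the threshold is therefore $d+\frac12+\Theta(1/k)$. The construction behind (2) is also asymptotically optimal at infinitely many exponents between $d+\frac12$ and $d+1$.

\begin{theorem}\label{thm:slopes}
Let $k\ge d\ge1$ and $j\ge1$ be integers, and let $\alpha=d+1-\frac1{2j}$. Then
\[
\frac{2^{d+1}j}{j+1}\,(k-d+1-2j)\ \le\ \tau_\alpha(k)\ \le\ \frac{2^{d+1}j}{j+1}\,(k-d+1).
\]
\end{theorem}

Part (1) of Theorem~\ref{thm:main} is contained in Lemma~\ref{lem:induction}. We give the construction in Section~\ref{s:large} and the remaining upper bounds on $f$ in Section~\ref{s:unavoidable}.

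\subsection{Applications}

If $k<d$, then $f(n,k,m)$ is either $2^n$ or $O(n^{d})$ by Walker's bound. Theorem~\ref{thm:main} thus gives a dichotomy at every positive integer.

\begin{cor}
For all positive integers $k$, $m$ and $d$, either $f(n,k,m)=O(n^d)$ or $f(n,k,m)=\Omega(n^{d+1/2+\varepsilon})$ for some $\varepsilon>0$.
\end{cor}

For unleveled trees the picture is different: the growth exponent attached to Littlestone dimension is an integer whenever it is finite.\footnote{See Bhaskar \cite{bhaskar}, who also credits this fact to Freitag and Mubayi.} Parts (2) and (3) of Theorem~\ref{thm:main} show that the exponents of $f$ need not be integers.

Now regard $B\subseteq2^n$ as a set system. Any $A\subseteq B$ projects injectively to the coordinates in $\Lambda(A)$, so $\pi_B(k)$ is at most the usual shatter function of $B$ at $k$. Upper bounds for leveled trees therefore pass to set systems, and Lemma~\ref{lem:induction} recovers the $O(n^d)$ bound of \cite{cgn}. The closest earlier work is that of Bukh and Goaoc \cite{bg}. They improved on \cite{cgn} by showing that the threshold for $O(n^d)$ in set systems is $(2^{d+1}-d-1)k$, up to an additive constant depending on $d$. By Theorem~\ref{thm:main}, no improvement on \cite{cgn} is possible for leveled trees. So although the two settings have the same Sauer--Shelah bound, their thresholds differ for every $d\ge2$ once $k$ is large.

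Finally, up to relabeling its distances in order, a finite ultrametric space with $n$ nonzero distances and no equilateral triangle is a leaf set in $2^n$. The case $d=1$ then becomes a statement about distinct distances.

\begin{cor}
Fix $k\ge2$, and consider ultrametric spaces on $N$ points with no equilateral triangle. If every $2k$ points determine more than $k$ distances, then the space has $\Omega(N)$ distances. If this is required only of every $2k+1$ points, then the space can have $O(N^{2/3})$ distances.
\end{cor}

\section{Large Leaf Sets}\label{s:large}

We call a set of nodes \emph{closed} if it is closed under $\wedge$. The closure of $W$ is $\overline W=\{a\wedge b:a,b\in W\}$. A nonempty finite closed set $M$ is a rooted tree in which each node has at most two children, the \emph{parent} of $a$ being its longest proper initial segment in $M$. A subset of $M$ is \emph{initial} if it is closed under taking parents. Notice that $F(B)$ is always closed.

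We will start with a complete binary tree and move its forks to new levels. Forks near the root receive levels of their own, and all other forks receive random levels. Random choice followed by deletion is a standard method, and the lower bounds in \cite{bg} are also probabilistic. The work lies in bounding the number of leaves in the subtrees that survive, and we do this first.

\subsection{Excess}

Fix a positive integer $s$, and define the \emph{height} of a node by $\hgt(a)=|a|/s$.

\begin{definition}
Let $M$ be a finite closed set whose nodes have height at least $u$. For an initial subset $S\subseteq M$, let
\[
\len_u(S)=\sum_{a\in S}\big(\hgt(a)-\hgt(a^-)\big),
\]
where $a^-$ is the parent of $a$, and $\hgt(a^-)$ is read as $u$ if $a$ is the root of $M$. The \emph{excess} of $M$ over $u$ is
\[
x_u(M)=\max\{|S|-\len_u(S): S\subseteq M \text{ is initial}\}.
\]
\end{definition}

The empty set is initial, so $x_u(M)\ge0$. Write $z^+=\max\{z,0\}$. For $u'\le u$, we have
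\begin{equation}\label{eq:shift}
x_{u'}(M)=\big(x_u(M)-(u-u')\big)^+.
\end{equation}
If $M$ has root $a$ of height $t$, and $M_i$ is the part of $M$ above $a^\frown i$, then
\begin{equation}\label{eq:rec}
x_u(M)=\big(1-(t-u)+x_t(M_0)+x_t(M_1)\big)^+
\end{equation}
and $|M|+1=(|M_0|+1)+(|M_1|+1)$.

Let $\psi(r)$ agree with $2^{-r}$ at the integers and be linear between consecutive integers. Then $\psi$ is convex, $\psi(r)\ge2^{-r}$, and $\psi(r+1)=\psi(r)/2$. For $0\le\ell\le1$, convexity gives $\psi(r+\ell)\le(1-\ell/2)\psi(r)$. It follows that
\begin{equation}\label{eq:submult}
\psi(r+\ell)\le\psi(r)\psi(\ell)\qquad\text{for all }\ell\ge0.
\end{equation}

\begin{lemma}\label{lem:excess}
Let $r\ge0$. If $M$ is closed and all its heights lie in $[u,u+r]$, then
\[
(|M|+1)\,\psi(r)\le x_u(M)+1.
\]
\end{lemma}

\begin{proof}
We use induction on $|M|$, the empty case being clear. In the notation of (\ref{eq:rec}), let $\ell=t-u$ and $x=x_u(M)$. The inductive hypothesis and (\ref{eq:rec}) give
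\begin{equation}\label{eq:children}
(|M|+1)\,\psi(r-\ell)\le x_t(M_0)+x_t(M_1)+2\le x+1+\ell.
\end{equation}
By (\ref{eq:submult}), it suffices to show that
\[
\psi(\ell)\le\frac{x+1}{x+1+\ell}=1-\frac{\ell}{x+1+\ell}.
\]
If $\ell\le1$, this holds because $\psi(\ell)=1-\ell/2$ and, by (\ref{eq:children}), $x+1+\ell\ge2$. Otherwise, write $\ell=i+\theta$ with $i$ a positive integer and $0\le\theta<1$. Then
\[
(1+\ell)\psi(\ell)=2^{-i-1}(1+i+\theta)(2-\theta)\le 2^{-i}(1+i)\le1,
\]
so $\psi(\ell)\le 1/(1+\ell)\le (x+1)/(x+1+\ell)$.
\end{proof}

The bound improves when $M$ has no node of height less than $1$. This improvement is the source of the half-integer gap: at $\eta=\frac12$, the coefficient in the next lemma is still $2^d$.

\begin{lemma}\label{lem:half}
Let $d\ge1$ be an integer, and let $0<\eta\le\frac12$. If $M$ is closed and all its heights lie in $[1,d+1-\eta]$, then
\[
|M|+1\le\frac{2^{d+1}}{1+2\eta}\,\big(x_0(M)+1\big).
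\]
\end{lemma}

\begin{proof}
We may assume $M$ is nonempty. Let $t\ge1$ be the height of its root, and let $y_i=x_1(M_i)$. By (\ref{eq:shift}) and (\ref{eq:rec}),
\[
y_0+y_1=\sum_{i<2}\big(x_t(M_i)-(t-1)\big)^+\le\big(x_t(M_0)+x_t(M_1)-(t-1)\big)^+=x_0(M).
\]
It is therefore enough to prove, for $i=0,1$, that
\begin{equation}\label{eq:halfrow}
|M_i|+1\le 2^d\,\frac{1+2y_i}{1+2\eta}.
\end{equation}

Suppose $y_i<\eta$. An initial chain $S\subseteq M_i$ has $\len_1(S)\le d-\eta$, so $|S|\le y_i+d-\eta<d$. Hence $|M_i|+1\le2^{d-1}$, and (\ref{eq:halfrow}) follows because $\eta\le\frac12$.

Suppose $y_i\ge\eta$. Since $\psi(d-\eta)=2^{-d}(1+\eta)$, Lemma~\ref{lem:excess} gives
\[
|M_i|+1\le2^d\,\frac{1+y_i}{1+\eta}\le2^d\,\frac{1+2y_i}{1+2\eta}.\qedhere
\]
\end{proof}

\subsection{Random Levels}

\begin{theorem}\label{thm:construction}
Let $k\ge d\ge1$ and $m$ be integers, and let $0<\eta\le\frac12$. If
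\[
\frac{2^{d+1}}{1+2\eta}\,(k-d+1)<m+1,
\]
then $f(n,k,m)=\Omega\big((n/\log n)^{d+1-\eta}\big)$.
\end{theorem}

\begin{proof}
Let $c=2^{d+1}/(1+2\eta)$, so that $c\ge2^d$. If $k=d$, then $m\ge2^k$ and $f(n,k,m)=2^n$. So assume $k\ge d+1$, and fix $\delta>0$ with
\begin{equation}\label{eq:delta}
c\,(k-d+1+\delta)<m+1.
\end{equation}
For a large integer $s$, let $q=2^s$ and $h=\lfloor(d+1-\eta)s\rfloor$. Call a node of $2^{<h}$ \emph{low} if its height is less than $1$, and \emph{high} otherwise.

\smallskip
\emph{Choosing the levels.}
Give each $a\in2^{<h}$ an integer label $\lambda(a)$ with $|a|q\le\lambda(a)<(|a|+1)q$. The low nodes receive distinct labels, which is possible since there are fewer than $q$ of each length. The labels of the high nodes are independent and uniformly random in their ranges.

For $b\in2^h$, define $b^\lambda\in2^{hq}$ by placing the digit $b(i)$ in position $\lambda(b{\restriction}i)$ for each $i<h$, with zeros elsewhere. If $b\ne b'$, then $b^\lambda$ and $(b')^\lambda$ first differ in position $\lambda(b\wedge b')$. Hence, for every $A\subseteq2^h$, the set $A^\lambda=\{b^\lambda:b\in A\}$ satisfies
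\begin{equation}\label{eq:levels}
|A^\lambda|=|A|\qquad\text{and}\qquad\Lambda(A^\lambda)=\lambda(F(A)).
\end{equation}

\smallskip
\emph{Deleting leaves.}
For a set $S$ of high nodes, let $E(S)$ be the number of edges in the union of the paths from the empty sequence to the members of $S$. Let $T(S)$ be the largest height in $S$, with $T(\emptyset)=0$. Call $S$ \emph{bad} if $|S|\le m$ and
\[
|S|-|\lambda(S)|>E(S)/s-T(S)+\delta.
\]
The empty set is not bad. For each bad $S$, choose a node of $S$ of height $T(S)$ and delete all leaves above it. This removes a fraction $q^{-T(S)}$ of $2^h$.

Given a partition of $S$ into $i$ classes, the probability that $\lambda$ is constant on each class is at most $q^{i-|S|}$. So $S$ is bad with probability at most $m^m2^{-E(S)}q^{T(S)-\delta}$.

There are at most $h^{O(1)}2^E$ sets $S$ with $|S|\le m$ and $E(S)=E$. Indeed, we can list the nodes one at a time, specifying where each new path leaves the earlier ones, how many new edges it has, and the digits on those edges. Since $E(S)\le mh$, the expected fraction of deleted leaves is at most
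\[
\sum_{|S|\le m} m^m\,2^{-E(S)}q^{-\delta}\le h^{O(1)}q^{-\delta},
\]
which tends to $0$ as $s\to\infty$. Fix $\lambda$ for which the set $B$ of remaining leaves has size at least $2^{h-1}$. No bad set is contained in $\check B$.

\smallskip
\emph{Bounding the shatter function.}
Suppose that $\pi_{B^\lambda}(k)>m$. By (\ref{eq:levels}), there is $A\subseteq B$ with $|A|=m+1$ and $|\lambda(F(A))|\le k$. Partition $A$ into nonempty classes $A_1,\dots,A_\rho$ according to the first $s$ digits, and let $R_i=F(A_i)$. The sets $R_i$ partition the high forks of $A$, and $A$ has $\rho-1$ low forks. If $v$ is the number of labels of high forks of $A$, then
\[
\rho-1+v\le k.
\]

Choose initial sets $S_i\subseteq R_i$ attaining $x_0(R_i)$. Let
\[
S=\bigcup_iS_i,\qquad X=\sum_ix_0(R_i),\qquad T=T(S).
\]
Let $e$ be the number of labels of high forks of $A$ with height greater than $T$, and put $D=T+e$. A label determines the height of its node, so $|\lambda(S)|\le v-e$. Also $|S|\le m$ and $E(S)/s\le\sum_i\len_0(S_i)$. Since $S$ is not bad,
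\[
X\le|S|-E(S)/s\le|\lambda(S)|-T+\delta\le v-D+\delta.
\]
Therefore
\begin{equation}\label{eq:budget}
\rho+X\le k-D+1+\delta.
\end{equation}

If $D\ge d$, we apply Lemma~\ref{lem:half} to each $R_i$ and obtain
\[
m+1=\sum_i(|R_i|+1)\le c\,(\rho+X)\le c\,(k-d+1+\delta),
\]
contrary to (\ref{eq:delta}).

If $D<d$, let $R_i'$ be the set of nodes of $R_i$ with height at most $T$. This set is initial, so $x_0(R'_i)\le x_0(R_i)$, and Lemma~\ref{lem:excess} gives $|R_i'|+1\le2^T(x_0(R_i)+1)$. The forks in $R_i'$ split $A_i$ into $|R'_i|+1$ parts. Each part has at most $2^e$ leaves, because a chain in $R_i\setminus R_i'$ has at most $e$ nodes. By (\ref{eq:budget}),
\[
m+1\le2^D(\rho+X)\le2^D(k-D+1+\delta)\le2^d(k-d+1+\delta).
\]
The last step holds because $2^z(k-z+1+\delta)$ is increasing for $z\le k-1$. This again contradicts (\ref{eq:delta}).

We conclude that $f(hq,k,m)\ge2^{h-1}\ge q^{d+1-\eta}/4$. Given a large $n$, take the largest $s$ with $hq\le n$. Then $q=\Omega(n/\log n)$, and the theorem follows.
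\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(2) and the upper bound in Theorem~\ref{thm:slopes}]
For $m=m_0$, Theorem~\ref{thm:construction} applies whenever $\frac12-\frac1{m_0+1}<\eta\le\frac12$. Since $f$ is nondecreasing in $m$, this proves Theorem~\ref{thm:main}(2).

For $m=\big\lfloor\frac{2^{d+1}j}{j+1}(k-d+1)\big\rfloor$, the strict inequality in Theorem~\ref{thm:construction} holds at $\eta=\frac1{2j}$, and hence at some smaller $\eta>0$. So $f(n,k,m)$ is not $O(n^{d+1-1/(2j)})$.
\end{proof}

\section{Unavoidable Subtrees}\label{s:unavoidable}

By (\ref{eq:step}), the remaining upper bounds reduce to the case $d=1$. To prove them, we look for many forks on few levels. If $M$ is closed, an \emph{exit} of $M$ is a node $a^\frown i$, with $a\in M$, that has no member of $M$ above it.

\begin{lemma}\label{lem:forks}
Let $B\subseteq2^n$, and let $M\subseteq F(B)$ be nonempty and closed.
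\begin{enumerate}
\item The set $M$ has $|M|+1$ exits. Choosing one leaf of $B$ above each exit gives a set $A$ with $F(A)=M$.
\item If $C$ is a chain of forks, then $\overline{M\cup C}$ has at most one node outside $M\cup C$. Hence, closing a union of $t\ge1$ chains adds at most $t-1$ nodes.
\item For each $s\ge1$, the tree $F(B)$ contains $\lfloor|F(B)|/(2s)\rfloor$ disjoint connected sets of size $s$. Each of them is closed.
\end{enumerate}
\end{lemma}

\begin{proof}
For (1), the nodes $a^\frown i$ with $a\in M$ that are not exits correspond to the $|M|-1$ members of $M$ other than its root. This leaves $|M|+1$ exits. Every member of $M$ is a fork of $A$, and $A$ has only $|M|$ forks.

For (2), let $w$ be the longest node of $C$. Every new node has the form $w\wedge a$ with $a\in M$. If $w\wedge a$ is shorter than $w\wedge a'$ for some $a'\in M$, then it equals $a\wedge a'\in M$. So only the longest of these meets can be new.

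For (3), repeatedly remove from the tree a node together with all its remaining descendants, choosing the node so that this set is minimal among those of size at least $s$. Each removed set has fewer than $2s$ nodes and contains a connected set of size $s$. A connected set is closed because the path from $a$ to $b$ passes through $a\wedge b$.
\end{proof}

\subsection{The Width of the Gap}

\begin{theorem}\label{thm:width}
If $L$ is a positive integer and $k\ge24L+7$, then $f(n,k,2k)=O(n^{3/2+1/L})$.
\end{theorem}

\begin{proof}
Let $B\subseteq 2^n$ have at least $Cn^{3/2+1/L}$ leaves, where $C$ is large in terms of $k$. We show that $\pi_B(k)>2k$.

By Lemma~\ref{lem:forks}(3), there are $\lfloor(|B|-1)/4\rfloor$ disjoint chains of two forks. Form a multigraph on the $n$ levels, with one edge for each chain, joining the levels of its forks. This multigraph has a subgraph with $v\le8L+2$ vertices and exactly $2v+1$ edges. This is immediate if some edge has multiplicity at least $5$. Otherwise, it follows from Lemma~\ref{lem:graph} in the appendix, applied to the underlying simple graph.

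Let $M$ be the closure of the union of the corresponding chains. Then $|M|=4v+2+g$, where the number $g$ of added nodes is at most $2v$. Fix a level $y$ containing at least $2k$ forks of $B$. Let $\ell(M)$ be the number of levels that either meet $M$ or equal $y$. Then $\ell(M)\le v+g+1\le 3v+1$, so
\begin{equation}\label{eq:invariant}
\ell(M)\le k\qquad\text{and}\qquad|M|\ge2\ell(M).
\end{equation}

As long as $|M|<2k$, add a new fork on level $y$ to $M$ and take the closure. By Lemma~\ref{lem:forks}(2), this adds either one node and no level, or two nodes and at most one level. Before the step we have $\ell(M)\le|M|/2<k$, so (\ref{eq:invariant}) is preserved. We end with a closed set of at least $2k$ forks on at most $k$ levels. Lemma~\ref{lem:forks}(1) now gives $\pi_B(k)\ge2k+1$.
\end{proof}

\subsection{Beyond the Gap}

\begin{definition}
Let $w$ be a fork of $B\subseteq2^n$. A set $Z$ of levels \emph{serves} $w$ if, for both $i=0$ and $i=1$, some fork of $B$ above $w^\frown i$ has its level in $Z$. The \emph{weight} of $w$ is the number of ordered pairs $(y,z)\in\{0,\dots,n-1\}^2$ such that $\{y,z\}$ serves $w$.
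\end{definition}

\begin{lemma}\label{lem:weight}
Let $Q\subseteq F(B)$ be a closed set of size $s\le n$. Then $Q$ contains a chain of size at least $s/8$, or its total weight is at least $s^2/8$.
\end{lemma}

\begin{proof}
Suppose first that $Q$ meets at most $s/2$ levels. If $Q$ has $q_y\ge1$ nodes on level $y$, then the meets of distinct pairs of them are $q_y-1$ members of $Q$. Each of these is served by $\{y,z\}$ for every $z$. The total weight is thus at least $n\sum_y(q_y-1)\ge ns/2\ge s^2/8$.

Otherwise, choose $p>s/2$ nodes of $Q$ on distinct levels. If every chain in $Q$ has size less than $s/8$, then at least $p(p-s/4)\ge s^2/8$ ordered pairs $(a,b)$ of these nodes are incomparable. Each such pair contributes its own pair of levels $(|a|,|b|)$ to the weight of $a\wedge b\in Q$.
\end{proof}

The next proof combines this lemma with the double counting of K\H{o}v\'ari, S\'os and Tur\'an \cite{kst}.

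\begin{theorem}\label{thm:stars}
If $j$ is a positive integer and $0\le m<\frac{4j}{j+1}(k-2j)$, then $f(n,k,m)=O(n^{2-1/(2j)})$.
\end{theorem}

\begin{proof}
Notice that $k>2j$. Let $K=32jk$ and $s=\lceil Kn^{1-1/(2j)}\rceil$, and take $n$ large enough that $s\le n$. Let $B\subseteq2^n$ with $|B|>4jns$. We show that
\begin{equation}\label{eq:goal}
\pi_B(k)\ge\frac{4j}{j+1}(k-2j).
\end{equation}
By Lemma~\ref{lem:forks}(3), there are $2jn$ disjoint closed sets of $s$ forks, which we call \emph{pieces}.

Suppose that $n$ of the pieces contain a chain of size at least $s/8$. Such a chain meets every level in a uniformly random set of $2j$ levels with probability at least
\[
\Big(\frac{s/8-2j}{n}\Big)^{2j}\ge\Big(\frac{s}{16n}\Big)^{2j}\ge\frac kn.
\]
So there are $k-2j$ disjoint chains of size $2j$ on the same $2j$ levels. The closure of their union meets at most $k$ levels by Lemma~\ref{lem:forks}(2). Hence $\pi_B(k)\ge2j(k-2j)$, which implies (\ref{eq:goal}).

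Otherwise, Lemma~\ref{lem:weight} gives $jn$ pieces of total weight at least $s^2/8$ each. On each level, mark $j-1$ forks of largest weight, or all forks if there are fewer. At least $n$ of these pieces contain no marked fork. So if $\sigma_y$ is the total weight of the unmarked forks on level $y$, then $\sum_y\sigma_y\ge ns^2/8$.

Count the ways to choose a sequence of distinct forks $w_1,\dots,w_j$ on a common level, together with an ordered pair of levels serving each $w_i$. Removing up to $j-1$ forks from level $y$ leaves weight at least $\sigma_y$. The count is therefore at least
\[
\sum_y\sigma_y^{\,j}\ge n(s^2/8)^j\ge(K^2/8)^j\,n^{2j}.
\]
Some sequence of $j$ pairs of levels thus occurs with at least $(K^2/8)^j$ sequences of forks. Let $Z$ be the set of levels in these pairs, so that $|Z|\le2j$. Let $W$ be the set of forks served by $Z$ that lie on a level containing at least $j$ forks served by $Z$. Then $|W|\ge K^2/8\ge2k$.

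List $W$ in order of level. Let $W_t$ consist of the first $t$ members, and let $g_t=|\overline{W_t}|-t$. The set $W_t$ meets at most $\lceil t/j\rceil$ levels. By Lemma~\ref{lem:forks}(2), we have $g_t\le t-1$ and $g_{t+1}\le g_t+1$.

A node of $\overline{W_t}\setminus W_t$ has members of $W_t$ above both of its successors. So each of the $t+g_t+1$ exits of $\overline{W_t}$ is a successor of a fork served by $Z$. Above each exit, choose two leaves of $B$ whose meet has its level in $Z$. This gives a set $A_t\subseteq B$ with
\[
|A_t|=2(t+g_t+1)\qquad\text{and}\qquad|\Lambda(A_t)|\le\lceil t/j\rceil+g_t+2j.
\]

Take the largest $t\le|W|$ with $\lceil t/j\rceil+g_t+2j\le k$. It exists because $t=1$ qualifies. If $t=|W|$, then $|A_t|\ge4k$ and (\ref{eq:goal}) holds. If not, maximality gives $t/j+g_t+1\ge k-2j$. Since $g_t+1\le t$, we obtain
\[
|A_t|=2(t+g_t+1)\ge\frac{4j}{j+1}\Big(\frac tj+g_t+1\Big)\ge\frac{4j}{j+1}(k-2j).\qedhere
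\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(3) and the lower bound in Theorem~\ref{thm:slopes}]
Applying (\ref{eq:step}) a total of $d-1$ times gives
\[
f(n,k,m)=O\Big(n^{d-1}\big(1+f(n,\,k-d+1,\,m/2^{d-1})\big)\Big).
\]
The two statements now follow from Theorems~\ref{thm:width} and~\ref{thm:stars}, with $k-d+1$ in place of $k$.
\end{proof}

Theorem~\ref{thm:construction} shows that $\tau_{d+1-\eta}(k)\le\frac{2^{d+1}}{1+2\eta}(k-d+1)$ for every $\eta\in(0,\frac12]$. We have proved that this is asymptotically sharp as $k\to\infty$ when $1/\eta$ is an even integer. We do not know whether it is sharp for the other values of $\eta$.

\appendix
\section{Small Dense Subgraphs}

Results of the following kind are known; see Jiang and Newman \cite{jn} and Janzer \cite{janzer}. We include a proof of the form that we need.

\begin{lemma}\label{lem:graph}
For each positive integer $L$ there is a constant $C$ with the following property. Every simple graph $G$ with $n\ge1$ vertices and at least $Cn^{3/2+1/L}$ edges has a subgraph with $v\le8L+2$ vertices and at least $2v+1$ edges.
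\end{lemma}

\begin{proof}
Take $C$ large in terms of $L$. For a two-element set $p$ of vertices, let $\kappa(p)$ be its number of common neighbors. By convexity, the average $\bar\kappa$ of $\kappa(p)$ is at least $2|E(G)|^2/n^3\ge2C^2n^{2/L}$.

Let $H$ be the graph on these pairs in which $p$ and $p'$ are adjacent when both members of $p'$ are common neighbors of $p$. With $\Delta=\bar\kappa/8$, we have
\[
|E(H)|=\frac12\sum_p\binom{\kappa(p)}2\ge\frac{\bar\kappa-1}{4}\sum_p\kappa(p)>\Delta\sum_p\kappa(p).
\]
Repeatedly delete any $p$ whose current degree is at most $\Delta\kappa(p)$. A nonempty subgraph $H'$ remains, in which every $p$ has degree greater than $\Delta\kappa(p)$.

A vertex of $G$ belongs to at most $\kappa(p)$ neighbors of $p$. So from a fixed $p_0$ in $H'$, there are at least $(\Delta-2L)^L\ge(C^2/8)^Ln^2$ paths $p_0,\dots,p_L$ in $H'$ whose pairs are disjoint. At least $(C^2/8)^L$ of them end at the same pair. The number of paths supported on a given set of at most $8L+2$ vertices is bounded in terms of $L$. We can therefore choose four paths with the same ends, each using a vertex of $G$ that the earlier ones do not use.

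The first path gives a subgraph of $G$ with $v=2L+2$ vertices and $e=4L$ edges, so $e-2v=-4$. When we add a later path, each new vertex lies in some $p_i$ with $0<i<L$ and brings two new edges to $p_{i-1}$. A new vertex with $i$ as large as possible brings two further edges to $p_{i+1}$. Each of the three later paths thus raises $e-2v$ by at least $2$. The union has $v\le8L+2$ and $e\ge2v+2$.
\end{proof}

\end{document}
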